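\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\bar{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\opt}{opt}
\begin{document}

\title{Monte Carlo complexity of stochastic optimal control problems with random coefficients under the $G$-expectation framework}
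\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. In this paper, we study the cost of computing, to accuracy $\varepsilon$, the value of a control problem driven by $G$-Brownian motion whose coefficients are adapted to an external process. This process is independent of the driving noise and is accessed through conditional simulation. Its dimension and memory are arbitrary. The coefficients are bounded and Lipschitz in the state, and need only be measurable in time. Under a Cordes condition on the covariance of the state, we construct a Monte Carlo scheme whose cost is polynomial in $1/\varepsilon$ and in the state dimension, for a fixed Cordes constant, drift bound and finite number of actions. For a scalar state the condition amounts to uniform nondegeneracy, with any volatility ratio. The robust inf--sup problem is covered as well. Without nondegeneracy, every randomized algorithm needs $\exp(c\varepsilon^{-1/4})$ evaluations in the worst case, already for a two-dimensional state with no control and for any nontrivial volatility interval.

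\textbf{MSC-classification}. 93-08 (65C05 65Y20 60H15 68Q17 93E20)

\section{Introduction}

Peng's $G$-expectation \cite{Peng} evaluates a payoff when the volatility is only known to lie in an interval $[\ls,\us]$. Dynamic programming in this framework was developed by Hu, Ji and Yang \cite{HJY} for the sup--sup problem and by Hu and Ji \cite{HJ} for the robust inf--sup problem.

In applications, the coefficients often depend on outside information such as rates, weather or demand. This information may be high-dimensional and non-Markovian, and it may be described only by a simulator. We call it the environment, denote it by $Y$, and consider the system
\begin{equation}\label{sde}
dX_t=b(t,X_t,\alpha_t)dt+h(t,X_t,\alpha_t)d\langle B\rangle_t+\sigma(t,X_t,\alpha_t)dB_t+\nu\,dW_t
\end{equation}
in $\R^m$. Here $B$ is a one-dimensional $G$-Brownian motion, $W$ is a classical Brownian motion, and $\nu$ is a constant matrix, possibly zero. The quantity to be computed is
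\begin{equation}\label{value}
v=\opt_{\alpha}\hat{\E}^{\alpha}\bigg[g(X_T)+\int_0^Tf(t,X_t,\alpha_t)dt\bigg],\qquad \opt\in\{\sup,\inf\},
\end{equation}
where $b,h,\sigma,f,g$ may all depend on the past of $Y$. The Hamilton--Jacobi--Bellman (HJB) equation is then a fully nonlinear backward stochastic PDE, of the kind introduced in \cite{Peng92}.

For deterministic coefficients and $\nu=0$, Jiang \cite{Jiang} proposed discrete-time schemes for the sup--sup problem and proved the orders $1/6$ and $1/4$, building on \cite{Krylov,JPR}. Such bounds show that polynomially many time steps suffice, but they do not bound the work. A spatial grid is exponentially large in $m$, and for a general environment there is no grid to use. Nested simulation avoids grids, at a cost exponential in the number of steps \cite{KMN,SN}. For optimal stopping, Goldberg and Chen \cite{GC} removed the exponential dependence on the number of steps, with a cost that is not polynomial in $1/\varepsilon$.

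Polynomial bounds are known for semilinear equations through multilevel Picard methods \cite{EHJK,HJK,RLP}, and for related nested expectations \cite{BJK}. These methods use the integrability of the time singularity in the first derivative of the heat kernel. Volatility uncertainty acts on the second derivative, where this integrability fails. The probabilistic schemes of \cite{FTW,GZZ} treat fully nonlinear equations, but leave conditional expectations to be approximated by regression. Warin \cite{Warin} tested a nested scheme on such equations without proving convergence in the fully nonlinear case. We know of no published polynomial bound for \eqref{value} in a general environment, even for $m=1$.

In this paper, we prove two results. In both, $Y$ is independent of the driving noise, the action set is finite, and the coefficients are bounded and Lipschitz in $x$.
\begin{itemize}
\item Suppose that the covariance of the state stays within Hilbert--Schmidt distance $\kappa<1$ of the identity, after a linear change of variables. Then $v$ can be computed at a cost polynomial in $m$ and $1/\varepsilon$ (Theorem \ref{main}). The exponent depends on $\kappa$, the drift bound and the number of actions. The number of simulator calls and other operations is bounded independently of the environment, and no regularity in time is required. For $m=1$ every uniformly nondegenerate system qualifies.
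\item If the state may be degenerate, then $\exp(c\varepsilon^{-1/4})$ evaluations are necessary whenever $\ls<\us$. This holds already for $m=2$ and without any control (Theorem \ref{lower}).
\end{itemize}

The scheme evaluates $O(\log(1/\varepsilon))$ Picard iterations. Each Hessian involves $O(\log(1/\varepsilon))$ time scales, and estimating all of them at every nested call already gives a superpolynomial tree. We therefore update each scale at its own rate and with a deliberate delay, so that a short inner simulation inherits the long scales from its parent. The inherited estimates depend on the path. To control them, we extend the Hessian of the heat potential to a bounded operator on all square integrable adapted processes. We then show that the sampling variances of its scales have a bounded sum. Since these estimates concern adapted processes, they need no structure of the environment.

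Several ingredients are classical. The contraction argument goes back to Cordes \cite{Cordes}; see \cite{SS} for HJB equations. The occupation estimate in the Appendix follows Stroock and Varadhan \cite[Chapter 7]{SV}. We also use Gaussian derivative weights \cite{F99}, multilevel telescoping \cite{Giles,EHJK}, the idea of multirate integration \cite{GW}, and almost orthogonality as in Littlewood--Paley theory. The lower bound combines Shamir's secret sharing \cite{Shamir} with the soundness argument of the sum-check protocol \cite{LFKN}.

Section 2 fixes the probabilistic and computational setting. Section 3 constructs the scheme, and Section 4 bounds its error and cost. Section 5 contains the lower bound. The convergence of the Picard iteration to $v$ is proved in the Appendix.

\section{Preliminaries}

We take $T=1/2$ and $X_0=0$, which can be arranged by scaling and translation, and work on $[0,1]$. Matrices carry the Hilbert--Schmidt norm $|\cdot|$, and $\mathbb{S}(m)$ is the space of symmetric $m\times m$ matrices. The letter $C$ denotes absolute constants.

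Let $Y$ be a c\`adl\`ag process in a Polish space, with natural filtration $(\Y_t)$. Let $W^0$ and $W$ be Brownian motions in $\R$ and $\R^m$. We assume that $Y,W^0,W$ are independent. As in the representation theorem of \cite{DHP}, we realize $G$-Brownian motion as follows.

\begin{definition}
Let $\Sigma$ be the set of $[\ls,\us]$-valued processes $\theta$ that are progressively measurable for the filtration of $(Y,W^0,W)$, where $0\le\ls\le\us$. In the scenario $\theta$ we put $B_t=\int_0^t\theta_sdW^0_s$. The sublinear expectation $\hat{\E}$ of a payoff is the supremum of its expectations over $\theta\in\Sigma$.
\end{definition}

\begin{definition}\label{cost}
The cost of an algorithm is the number of the following operations:
\begin{description}
\item[(i)] drawing a path of $Y$, or redrawing a given path after a time $\tau$ from its conditional law given $\Y_\tau$;
\item[(ii)] evaluating a coefficient at one argument along a drawn path;
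\item[(iii)] an arithmetic operation, square root, integer part, comparison or memory access, or drawing a uniform or normal random number.
\end{description}
\end{definition}

If $Y$ has $N$ stages, operation (i) takes at most $N$ steps of its simulator. Counting these steps separately multiplies the cost by at most $N$.

Let $P_t$ be the semigroup of $W$. Let $\mathcal{C}$ be the class of $(\Y_t)$-progressively measurable fields $F(t,x)$ that are bounded and $1/2$-H\"older in $x$, uniformly in $t$ and $Y$. For $F\in\mathcal C$ put
\[
U_F(t,x)=\int_t^1P_{s-t}F(s,\cdot)(x)\,ds,\qquad
\mathcal{T}F(t,x)=\E\big[(DU_F,D^2U_F)(t,x)\,\big|\,\Y_t\big].
\]
The second and third derivatives of $P_uF(s,\cdot)$ are $O(u^{-3/4})$ and $O(u^{-5/4})$. Hence $DU_F$ and $D^2U_F$ are bounded, continuous, and uniformly $1/2$-H\"older in $x$, and the entries of $\mathcal TF$ belong to $\mathcal C$. We use these facts only qualitatively. To fix a measurable version of $\mathcal TF$, use a predictable version of the law of $Y$ given $\Y_{t-}$. It agrees with the law given $\Y_t$ for all but countably many $t$.

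We end this section with a family of delayed projections. A \emph{seed} is a uniform random variable revealed at a deterministic time. Let $(\G_t)$ be generated by $Y$, $W$ and countably many seeds, all mutually independent. For measurable Hilbert space valued processes put $\|\xi\|^2=\E\int_0^1|\xi_t|^2dt$.

Let $\Delta_k=2^{-k}$. An interval $Q=[i\Delta_k,(i+1)\Delta_k)\subset[0,1)$ has level $k$, and we set $\tau(Q)=(i-1)^+\Delta_k$. For $t\in Q$ write $\tau_k(t)=\tau(Q)$ and
\[
\Pi_k\xi(t)=\E\bigg[\frac1{|Q|}\int_Q\xi_s\,ds\,\bigg|\,\G_{\tau(Q)}\bigg].
\]
The $\Pi_k$ are orthogonal projections with increasing ranges. With $\Pi_{-1}=0$, the differences $\Lambda_k=\Pi_k-\Pi_{k-1}$ are therefore mutually orthogonal projections. Their sum $\Pi_\infty$ satisfies $\Pi_\infty\xi(t)=\E[\xi_t|\G_t]$ for a.e.\ $t$. Indeed, martingale convergence gives this for a random variable times the indicator of a dyadic interval, and such processes span a dense subspace.

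\section{Multirate approximation}

\subsection{Formulation of the problem}

Let $A$ be a finite set of actions.

\begin{definition}
An $A$-valued control $\alpha$ is admissible if there is a finite partition $(t_k)$ of $[0,T]$ such that, on $[t_k,t_{k+1})$, $\alpha_t$ is a measurable function of $t$, of $Y$ up to time $t$, and of $(X,B,W)$ up to time $t_k$.
\end{definition}

These are the piecewise constant policies, allowed in addition to react to time and to the environment. The optimum in \eqref{value} is taken over all of them, with no restriction on the partition. For $a\in A$ and $\theta\in[\ls,\us]$ put
\[
\mu^{a,\theta}=b+\theta^2h,\qquad M^{a,\theta}=\nu\nu^\top+\theta^2\sigma\sigma^\top-I,\qquad e^{a,\theta}=\big(\mu^{a,\theta},\tfrac12M^{a,\theta}\big),
\]
where the coefficients are evaluated at $(t,x,a)$. We use the following assumptions.

\begin{description}
\item[(H1)] The $\R^m$-valued fields $b,h,\sigma$ and the real field $f$ are $(\Y_t)$-progressively measurable, and $g$ is $\Y_T$-measurable. All are bounded by $K$ and $K$-Lipschitz in $x$, where $K\ge\max\{1,\us\}$.
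\item[(H2)] There are $L\geq0$ and $\kappa<1$ such that $|\mu^{a,\theta}|\le L$ and $|M^{a,\theta}|\le\kappa$ for all arguments.
\end{description}

Under (H1), equation \eqref{sde} has a unique solution for each $\alpha$ and $\theta$, constructed interval by interval.

\begin{example}\label{ex}
Under \emph{(H1)}, a linear change of the state gives \emph{(H2)} in each of the following cases.
\begin{description}
\item[(i)] $m=1$, $\nu=0$ and $0<s_0\le\theta^2\sigma^2\le s_1$. Divide $X$ by $((s_0+s_1)/2)^{1/2}$. Then $\kappa=(s_1-s_0)/(s_1+s_0)$.
\item[(ii)] $m$ is arbitrary, $\nu=I$, and $\sigma$ is parallel to a fixed vector, with $\us^2|\sigma|^2\le s_1$. Divide that coordinate by $(1+s_1)^{1/2}$. Then $\kappa=s_1/(1+s_1)$.
\item[(iii)] $m$ and the direction of $\sigma$ are arbitrary, $\nu$ is invertible, and $\us^2|\nu^{-1}\sigma|^2\le\kappa<1$. Replace $X$ by $\nu^{-1}X$.
\end{description}
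Cases \emph{(i)} and \emph{(ii)} involve no smallness condition.
\end{example}

\subsection{Picard iteration}

Fix $\delta\in(0,1/2]$. For $w\in\R^m\times\mathbb{S}(m)$ define
\[
H(t,x,w)=
\begin{cases}
\displaystyle\opt_{a\in A}\max_{\theta\in\{\ls,\us\}}\big\{f(t,x,a)+\langle e^{a,\theta}(t,x),w\rangle\big\},&t<T,\\
\delta^{-1}g(x)\mathbf 1_{\{t<T+\delta\}},&t\ge T.
\end{cases}
\]
Thus the terminal payoff becomes a running payoff on $[T,T+\delta)$. We set $e^{a,\theta}=0$ for $t\ge T$. With $K_1=3K^4/\delta$, we have $|H(t,x,0)|\le K_1$ and
\begin{align}
|H(t,x,(p,\Gamma))-H(t,x,(p',\Gamma'))|&\le L|p-p'|+\tfrac\kappa2|\Gamma-\Gamma'|,\label{Hw}\\
|H(t,x,w)-H(t,x',w)|&\le K_1|x-x'|(1+|w|).\label{Hx}
\end{align}
Define fields $F_n\in\mathcal C$ and numbers $v_n$ by
\[
F_0=0,\qquad F_{n+1}(t,x)=H(t,x,\mathcal TF_n(t,x)),\qquad v_n=\E\int_0^1F_n(t,W_t)\,dt.
\]

\begin{theorem}\label{picard}
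Assume \emph{(H1)--(H2)}, and put $\rho=(1+\kappa)/2$. There is a constant $C_{\kappa,L}$, depending only on $\kappa$ and $L$, such that
\[
|v-v_n|\le K\sqrt{m\delta}+C_{\kappa,L}K_1\rho^n.
\]
\end{theorem}

The proof is given in the Appendix. It remains to compute $v_n$.

\subsection{Decomposition into time scales}

Let $\xi$ be a real $(\G_t)$-adapted process with $\|\xi\|<\infty$, extended by zero outside $[0,1)$. Let $\mathcal H=L^2(\R^m,N(0,I))$. For $j\ge3$ and $s\in[i\Delta_j,(i+1)\Delta_j)$ put
\[
I_j(s)=[(i-2)\Delta_j,(i-1)\Delta_j]\subset(s-3\Delta_j,\,s-\Delta_j].
\]
If $I_j(s)=[u,u']\subset[0,1]$, let $Z_j(s)=\Delta_j^{-1/2}(W_{u'}-W_u)$ and define $c_j(s)\in L^2(\G_u;\mathcal H)$ by
\[
\langle c_j(s),\varphi\rangle=\Cov\big(\xi_s,\varphi(Z_j(s))\,\big|\,\G_u\big),\qquad\varphi\in\mathcal H.
\]
Otherwise put $c_j(s)=0$.

Evaluated at $Z_j(s)$, the function $c_j(s)$ is the conditional expectation of the martingale increment $\E[\xi_s|\G_{u'}]-\E[\xi_s|\G_u]$ given $\G_u$ and $Z_j(s)$. For fixed $s$, the intervals $I_j(s)$ with $j$ of the same parity are disjoint. Consequently
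\begin{equation}\label{bessel}
\sum_j\|c_j\|^2\le2\|\xi\|^2.
\end{equation}

The kernel $\psi=2\cdot\mathbf 1_{[4,8)}-\mathbf 1_{[8,16)}$ has the two properties
\begin{equation}\label{psi}
\int\psi=0,\qquad\sum_{j\ge3}\psi(u/\Delta_j)=1\quad(0<u<1).
\end{equation}
The first will give boundedness and the second consistency. Define the $\mathcal H\times\mathcal H$-valued processes
\[
y_j(t)=\frac1{\Delta_j}\int\psi\Big(\frac{s-t}{\Delta_j}\Big)\big(\Delta_j^{1/2}c_j(s),\,c_j(s)\big)\,ds,
\]
\[
S\xi=\sum_{j\ge3}\Pi_\infty y_j,\qquad S_q\xi=\sum_{j\ge3}\Pi_{j+4q}\,y_j\quad(q=0,1,\dots).
\]
For $e=(p,M)\in\R^m\times\mathbb S(m)$, let $\Phi e=(\Phi_1e,\Phi_2e)\in\mathcal H\times\mathcal H$ be the pair of functions $p\cdot z$ and $z^\top Mz-\tr M$. The operator $\Phi$ and its adjoint $\Phi^*$ have norm $\sqrt2$.

\begin{proposition}\label{decomp}
The above series converge, and the following hold.
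\begin{description}
\item[(i)] $\|S\xi\|+\|S_q\xi\|\le C\|\xi\|$ and $\|S\xi-S_q\xi\|\le C4^{-q}\|\xi\|$.
\item[(ii)] If $\xi_t=F(t,W_t)$ with $F\in\mathcal C$, then $\Phi^*S\xi(t)=\mathcal TF(t,W_t)$ a.e.
\end{description}
\end{proposition}

\begin{proof}
(i) We claim that
\begin{equation}\label{ao}
\|\Lambda_ky_j\|\le C2^{-|j-k|/2}\|c_j\|.
\end{equation}

Let $k\le j$, and let $Q$ have level $k$. The function $s\mapsto\Delta_j^{-1}\int_Q\psi((s-t)/\Delta_j)dt$ is bounded by $16$. Since $\int\psi=0$, it vanishes outside the set $O_Q$ of points within $16\Delta_j$ of an endpoint of $Q$. By the Cauchy--Schwarz inequality,
\[
\frac1{|Q|}\bigg|\int_Qy_j\,dt\bigg|^2\le C\frac{\Delta_j}{\Delta_k}\int_{O_Q}|c_j(s)|^2ds.
\]
The sets $O_Q$ have bounded overlap. Summing over $Q$ and using $\|\Lambda_ky_j\|\le\|\Pi_ky_j\|$ gives \eqref{ao} in this case.

Let $k>j$. Since $\psi$ has bounded variation, Young's inequality shows that replacing $y_j$ by its time averages at level $k$ or $k-1$ changes it by at most $C(\Delta_k/\Delta_j)\|c_j\|$. It therefore suffices to bound
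\[
z(t)=\E[y_j(t)|\G_{\tau_k(t)}]-\E[y_j(t)|\G_{\tau_{k-1}(t)}].
\]
The function $V_s(t)=\E|\E[c_j(s)|\G_t]|^2$ is nondecreasing in $t$ and at most $\E|c_j(s)|^2$. Also $(t-4\Delta_k)^+\le\tau_{k-1}(t)\le\tau_k(t)\le t$. Hence
\[
\|z\|^2\le\frac C{\Delta_j}\int_0^1\!\!\int_0^1\big[V_s(t)-V_s((t-4\Delta_k)^+)\big]dt\,ds\le C\frac{\Delta_k}{\Delta_j}\|c_j\|^2.
\]
This proves \eqref{ao}.

By orthogonality of the $\Lambda_k$, Young's inequality for sequences and \eqref{bessel}, both series converge and have norm at most $C\|\xi\|$. In the same way,
\[
\|S\xi-S_q\xi\|^2=\sum_k\bigg\|\sum_{j<k-4q}\Lambda_ky_j\bigg\|^2\le C16^{-q}\|\xi\|^2.
\]

(ii) If $\psi((s-t)/\Delta_j)\ne0$, then $I_j(s)\subset[t,s]$. Condition on $\G_t$ and $Y$, integrate by parts in the Gaussian variable $Z_j(s)$, and then average over $Y$. This gives
\begin{align*}
\E[\langle c_j(s),\Phi_1e\rangle|\G_t]&=\Delta_j^{1/2}\,\E[\,p\cdot DP_{s-t}F(s,\cdot)(W_t)\,|\G_t],\\
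\E[\langle c_j(s),\Phi_2e\rangle|\G_t]&=\Delta_j\,\E[\langle M,D^2P_{s-t}F(s,\cdot)(W_t)\rangle|\G_t].
\end{align*}
Insert these identities in $y_j$ and sum over $j$ by \eqref{psi}. The interchange is justified by $\sum_j|\psi(u/\Delta_j)|\le3$ and the integrable bound $O((s-t)^{-3/4})$.
\end{proof}

\subsection{Monte Carlo approximation scheme}

Call $\xi$ \emph{$J$-frozen} if each $\xi_s$ is a function of $Y$, the seeds, and $W$ up to time $\tau_J(s)$. In this case $c_j=0$ for $j\ge J+2$, because $I_j(s)$ then lies after $\tau_J(s)$. Hence
\begin{equation}\label{meas}
S_q\xi(t)\text{ is }\G_{\tau_{J+1+4q}(t)}\text{-measurable}.
\end{equation}
A \emph{continuation from $\tau$} is a new draw of $Y$, $W$ and the seeds from their conditional law given $\G_\tau$.

Let $\xi$ be $J$-frozen, let $3\le j\le J+1$, and let $Q$ have level $j+4q$. The function
\[
\omega_Q(s)=\frac1{|Q|}\int_Q\psi\Big(\frac{s-t}{\Delta_j}\Big)dt
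\]
is bounded by $2$, has variation at most $6$, and vanishes outside
\[
D_Q=[\inf Q+4\Delta_j,\ \inf Q+17\Delta_j).
\]
One \emph{sample} consists of two independent continuations from $\tau(Q)$ and of $J$ independent uniform times $s_1,\dots,s_J\in D_Q$. With primes marking the two continuations, it defines the linear functional
\[
\zeta(\varphi)=\frac{13}J\sum_{k=1}^J\omega_Q(s_k)\,(\xi'_{s_k}-\xi''_{s_k})\,\varphi(Z'_j(s_k)).
\]
Terms with $s_k\geq1$ are zero.

The \emph{job} $(j,Q)$ draws and stores $256^q$ independent samples, using the history up to $\tau(Q)$ and a new seed of its own. Let $\bar\zeta_{j,Q}$ be the average of their functionals. Write $[\varphi]_q$ for $\varphi$ truncated to $[-4^q,4^q]$. For $|e|\le1$ put
\[
\hat S_q\xi(t;e)=\sum_{j=3}^{J+1}\bar\zeta_{j,Q_j(t)}\big(\Delta_j^{1/2}[\Phi_1e]_q+[\Phi_2e]_q\big),
\]
where $Q_j(t)$ is the interval of level $j+4q$ containing $t$. It is essential that the constant in the next estimate does not grow with $J$.

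\begin{proposition}\label{sampling}
Let $\xi$ be $J$-frozen, and let $e_t$ be a $\G_1$-measurable process with $|e_t|\le1$. Then
\[
\big\|\hat S_q\xi(\cdot\,;e_\cdot)-\langle\Phi^*S_q\xi,e\rangle\big\|\le C4^{-q}\|\xi\|.
\]
\end{proposition}

\begin{proof}
Step 1. Moments of one sample. For $s\in D_Q$ the interval $I_j(s)$ lies after $\tau(Q)$. So the conditional mean of $(\xi'_s-\xi''_s)\varphi(Z'_j(s))$ is $\E[\langle c_j(s),\varphi\rangle|\G_{\tau(Q)}]$. It follows that
\begin{equation}\label{mean}
\E[\hat S_q\xi(t;e_t)|\G_1]=\big\langle S_q\xi(t),([\Phi_1e_t]_q,[\Phi_2e_t]_q)\big\rangle.
\end{equation}

Let $|\varphi|\le1$. The variable $Z'_j(s)$ is constant on each interval $R$ of level $j$, and at most $14$ such intervals meet $D_Q$. Averaging first over the times $s_k$ and then over the continuations, we get $\E[\zeta(\varphi)^2|\G_1]\le CV_{j,Q}$, where
\[
V_{j,Q}=\sum_R\Var\bigg(\frac1{\Delta_j}\int_R\omega_Q\xi\,ds\,\bigg|\,\G_{\tau(Q)}\bigg)+\frac1{J\Delta_j}\int_{D_Q}\E[\xi_s^2|\G_{\tau(Q)}]ds.
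\]
This bound does not depend on $\varphi$.

Step 2. Summation over scales. We show that
\begin{equation}\label{varsum}
\sum_{j,Q}|Q|\,\E V_{j,Q}\le C\|\xi\|^2.
\end{equation}
For each $R$, the intervals $Q$ with $D_Q\cap R\ne\emptyset$ have total length at most $C\Delta_j$. There are at most $J$ scales, so the second terms of the $V_{j,Q}$ contribute at most $C\|\xi\|^2$. For the first terms, introduce the seminorms
\[
N_j(\chi)^2=\sum_Q|Q|\sum_R\E\Var\bigg(\frac1{\Delta_j}\int_R\omega_Q\chi\,ds\,\bigg|\,\G_{\tau(Q)}\bigg)\le C\|\chi\|^2.
\]
We claim that $N_j(\chi)\le C2^{-|j-k|/2}\|\chi\|$ for $\chi=\Lambda_k\xi$.

If $k\le j-5$, then $\tau_k(s)\le\tau(Q)$ on $D_Q$, and so $N_j(\chi)=0$. For $j-5<k\le j$, the displayed bound suffices.

Let $k>j$, and divide $R$ into intervals $R'$ of level $k-1$. The integral $\int_{R'}\chi\,ds$ is $\G_{\inf R'}$-measurable. Its conditional mean given $\G_{\tau(R')}$ vanishes, because $\Pi_{k-1}\chi=0$. These integrals are therefore orthogonal. Let $\bar\omega$ be the average of $\omega_Q$ on each $R'$. Bounded variation gives $\int|\omega_Q-\bar\omega|^2ds\le C\Delta_k$. Using orthogonality for $\bar\omega$ and the Cauchy--Schwarz inequality for $\omega_Q-\bar\omega$, we obtain
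\[
\E\bigg|\int_R\omega_Q\chi\,ds\bigg|^2\le C\Delta_k\,\E\int_R\chi^2ds.
\]
Thus $N_j(\chi)^2\le C(\Delta_k/\Delta_j)\|\chi\|^2$, which proves the claim.

Since $\xi$ is adapted, $\xi=\sum_k\Lambda_k\xi$. Young's inequality now gives $\sum_jN_j(\xi)^2\le C\sum_k\|\Lambda_k\xi\|^2=C\|\xi\|^2$, and \eqref{varsum} follows.

Step 3. Conclusion. Given $\G_1$, all samples are independent, and the test functions are bounded by $2\cdot4^q$. By \eqref{varsum}, the squared norm of the difference between $\hat S_q\xi$ and its mean \eqref{mean} is at most $C16^q256^{-q}\|\xi\|^2$. Finally, the fourth moments of $\Phi_1e$ and $\Phi_2e$ are at most $3$ and $60$ when $|e|\le1$. So truncation changes $\Phi e$ by at most $C4^{-q}$ in $\mathcal H\times\mathcal H$, and Proposition \ref{decomp}(i) completes the proof.
\end{proof}

We now define the scheme. Put
\[
r=\min\{2|A|,2m^2\},\qquad J_0=\lceil\log_2(2mK_1^2)\rceil,\qquad J(n,l)=J_0+n+4l.
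\]
The process $\xi^{n,l}$ will approximate $F_n(t,W_t)$ at accuracy level $l$. Start from $\xi^{0,l}=\xi^{n,-1}=0$. For $n\ge1$ and $l\ge0$, let $x_t=W_{\tau_{J(n,l)}(t)}$. Apply the Gram--Schmidt procedure to the vectors $e^{a,\theta}(t,x_t)$, $a\in A$, $\theta\in\{\ls,\us\}$. Their span has dimension at most $r$. Let $e^1_t,\dots,e^r_t$ be the resulting orthonormal basis, padded with zeros. Set
\begin{equation}\label{scheme}
\begin{split}
\hat w_t&=\sum_{k=1}^re^k_t\sum_{i=0}^l\hat S_{l-i}\big(\xi^{n-1,i}-\xi^{n-1,i-1}\big)(t;e^k_t),\\
\xi^{n,l}_t&=H(t,x_t,\hat w_t).
\end{split}
\end{equation}
The $i$th estimator uses $J=J(n-1,i)$.

Each job now has a label $(n,l,i,j,Q)$ and its own seed, revealed at time $\tau(Q)$. We call $n$ its depth. Let $\G^n$ be the filtration of $Y$, $W$ and the seeds of depth at most $n$. In \eqref{scheme}, the operators and continuations refer to $\G^{n-1}$. Since
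\[
J(n-1,i)+1+4(l-i)=J(n,l),
\]
induction shows that $\xi^{n,l}$ is $\G^n$-adapted and $J(n,l)$-frozen.

The output $\hat v_{n,l}$ is the average of $4^l$ independent copies of $\xi^{n,l}_U$, where $U$ is an independent uniform time in $[0,1)$. A job is executed only when its samples are requested, and its samples are then kept. A continuation from $\tau$ shares with its parent all jobs with $\tau(Q)\le\tau$, since these have the same history and the same seed on both paths.

\section{Error and cost of the approximation scheme}

Our main result is the following.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H2)}, and let $v$ be either the sup--sup or the inf--sup value \eqref{value}. For each $\varepsilon\in(0,1)$ one can choose $\delta,n,l$ such that
\[
\big(\E|\hat v_{n,l}-v|^2\big)^{1/2}\le\varepsilon
\]
and the cost of computing $\hat v_{n,l}$, in the sense of Definition \ref{cost}, is at most
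\[
C_0\,|A|\Big(\frac{mK}\varepsilon\Big)^{\gamma},\qquad\gamma=\frac{C\log(2+L+r)}{1-\kappa}.
\]
Here $r=\min\{2|A|,2m^2\}$, $C$ is absolute, and $C_0$ depends only on $\kappa,L,r$. Neither the parameters nor the bound depend on the law of $Y$.
\end{theorem}

\begin{proof}
Step 1. The error. Put $\xi^n_t=F_n(t,W_t)$ and
\[
E_n=\sup_{l\ge-1}2^l\|\xi^{n,l}-\xi^n\|.
\]
Then $E_0=0$ and $\|\xi^n\|\le2E_n$. Fix $n\ge1$ and $l\ge0$. The differences $d_i=\xi^{n-1,i}-\xi^{n-1,i-1}$ satisfy $\|d_i\|\le3\cdot2^{-i}E_{n-1}$. Define
\[
w=\Phi^*S\xi^{n-1},\qquad\bar w=\sum_{i=0}^l\Phi^*S_{l-i}d_i.
\]
Proposition \ref{decomp}(ii) gives $\xi^n_t=H(t,W_t,w_t)$. Telescoping gives
\[
\bar w-w=\Phi^*S(\xi^{n-1,l}-\xi^{n-1})+\sum_{i=0}^l\Phi^*(S_{l-i}-S)d_i.
\]
Since $\sum_{i\le l}4^{i-l}2^{-i}\le2^{1-l}$, Proposition \ref{decomp}(i) yields
\[
\|\bar w-w\|\le C2^{-l}E_{n-1},\qquad\|w\|+\|\bar w\|\le CE_{n-1}.
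\]
Let $\tilde w_t$ be the projection of $\bar w_t$ on the span of the $e^k_t$. Then $H(t,x_t,\tilde w_t)=H(t,x_t,\bar w_t)$, and Proposition \ref{sampling} gives
\[
\|\hat w-\tilde w\|\le C\sqrt r\,2^{-l}E_{n-1}.
\]
By \eqref{meas}, $\bar w_t$ is independent of $W_t-x_t$. Hence \eqref{Hx} and the choice of $J_0$ give
\[
\|H(\cdot,x_\cdot,\bar w)-H(\cdot,W,\bar w)\|\le K_1(2m\Delta_{J(n,l)})^{1/2}(1+\|\bar w\|)\le4^{-l}(1+CE_{n-1}).
\]
Combine these estimates with \eqref{Hw}. For the index $l=-1$ use $\|\xi^n\|\le K_1+C(1+L)E_{n-1}$. We obtain
\[
E_n\le C_1E_{n-1}+2K_1,\qquad C_1=C(1+L)\sqrt r\ge2,
\]
and so $E_n\le2K_1C_1^n$. The bias of $\hat v_{n,l}$ is at most $2^{-l}E_n$. Its standard deviation is at most $2^{-l}\|\xi^{n,l}\|\le3\cdot2^{-l}E_n$. Therefore
\begin{equation}\label{err}
\big(\E|\hat v_{n,l}-v_n|^2\big)^{1/2}\le8K_1C_1^n2^{-l}.
\end{equation}

Step 2. The jobs needed on a continuation. Consider one evaluation of $\xi^{n,l}_U$. The initial path and all continuations form a tree, whose vertices we call branches. If a job is requested on a continuation from $\tau$ and has $\tau(Q)\le\tau$, the request passes to the parent branch. The branch where the request stops is the \emph{home} of the job. The continuations drawn by a job are children of its home.

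For a job with label $(n',l',i',j',Q')$, call $n'+l'$ its \emph{rank} and put $q'=l'-i'$. This job evaluates processes only at times below $\inf Q'+17\cdot16^{q'}|Q'|$. Every job that it requests has depth $n'-1$ and accuracy level at most $i'$. So the rank drops by at least $1+q'$.

Let $\beta$ be a branch drawn by a job $\mathcal J_0$ with label $(n_0,l_0,i_0,j_0,Q_0)$, and put $t_0=\tau(Q_0)$. Let $\mathcal J'$ be an executed job with home $\beta$. We claim that
\begin{equation}\label{local}
|Q'|\le\inf Q'-t_0\le18^{\,n_0+l_0-n'-l'}|Q_0|,\qquad n'<n_0,\qquad l'\le i_0.
\end{equation}

A job can only request jobs whose home is one of its own continuations, its own home, or an ancestor of its home. Thus a chain of requests can enter the subtree rooted at $\beta$ only through $\mathcal J_0$. So there is a chain $\mathcal J_0,\mathcal J_1,\dots,\mathcal J_N=\mathcal J'$ in which all jobs after the first have their home in that subtree. These jobs have $\tau(Q_k)>t_0\ge0$, and h$\vphantom{.}$ence
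\[
|Q_k|=\inf Q_k-\tau(Q_k)\le\inf Q_k-t_0=:u_k\qquad(k\ge1).
\]
This is where the delay in $\tau(Q)$ is used. Put $u_0=|Q_0|\ge\inf Q_0-t_0$. Then
\[
u_{k+1}\le u_k+17\cdot16^{q_k}|Q_k|\le18^{1+q_k}u_k.
\]
Multiplying these inequalities and using the drops in rank proves \eqref{local}.

Step 3. Counting the jobs. Let $\Theta=2\cdot256\cdot18^2$. Give a job with label $(n',l',i',j',Q')$ the weight
\[
\Theta^{n'+l'}2^{-q'}|Q'|^2.
\]
We bound the total weight of the executed jobs whose home was drawn by $\mathcal J_0$. There are $2\cdot256^{q_0}$ such branches. Fix one of them, and put $s=n_0+i_0-n'-l'\ge1$. For each $s$ there are at most $s$ pairs $(n',l')$.

For fixed $(n',l',i')$, the interval $Q'$ determines the job. By \eqref{local}, with $u=18^{q_0+s}|Q_0|$, we have $|Q'|\le u$, and at most $2u/|Q'|$ intervals of each dyadic length occur. Thus $\sum|Q'|^2\le4u^2$. Summing $2^{-q'}$ over $i'$ gives at most $2$. The total weight is therefore at most
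\[
2\cdot256^{q_0}\sum_{s\ge1}8s\,\Theta^{n_0+i_0-s}18^{2(q_0+s)}|Q_0|^2
=\Theta^{n_0+l_0}2^{-q_0}|Q_0|^2\cdot16\sum_{s\ge1}s\,512^{-s}.
\]
This is less than half the weight of $\mathcal J_0$.

The sum of $|Q|^2$ over all dyadic intervals is $2$. So the jobs on the initial path have total weight at most $C\Theta^{n+l}$. Summing over generations, the same holds for all executed jobs. Each job has weight at least $4^{-J(n,l)}$, so their number is at most $2^{CJ(n,l)}$.

It remains to count the work of a single job, apart from the execution of other jobs. It draws at most $2\cdot256^l$ continuations, with $W$ needed only on the grid of level $J(n,l)$. On each it evaluates \eqref{scheme} at most $2J(n,l)$ times from stored samples. This takes at most $|A|(m2^{J(n,l)})^C$ operations, including the search for shared jobs. With the $4^l$ independent copies, the total cost is at most
\begin{equation}\label{work}
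|A|\,\big(m\,2^{J_0+n+l}\big)^C.
\end{equation}

Step 4. Conclusion. Choose $\delta=\varepsilon^2/(16mK^2)$, so that $K_1=48mK^6/\varepsilon^2$. Let $n\geq1$ be minimal with $C_{\kappa,L}K_1\rho^n\le\varepsilon/4$. Let $l$ be minimal with $8K_1C_1^n2^{-l}\le\varepsilon/2$. Theorem \ref{picard} and \eqref{err} give the required accuracy. Moreover,
\[
J_0+n+l\le\frac{C\log C_1}{1-\kappa}\log\frac{mK}\varepsilon+C_{\kappa,L,r}.
\]
The cost bound follows from \eqref{work}.
\end{proof}

\begin{remark}
For fixed $|A|$ the exponent is bounded independently of $m$, and for fixed $m$ it is bounded independently of $|A|$. We have not optimized it, and we make no claim about practical running times.
\end{remark}

\section{A degenerate example}

We now show that (H2) cannot be dropped. The state below is two-dimensional, so the obstruction is not the size of a spatial grid.

\begin{theorem}\label{lower}
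Let $0\le\ls<\us$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $m=2$, $|A|=1$, $\sigma=0$ and $\nu=\nu_0I$ with $0\le\nu_0\le\varepsilon$. Suppose that a randomized algorithm computes $v$ with root mean square error at most $\varepsilon$ for all such problems satisfying \emph{(H1)} with $K=1+\us^2$. Then, on one of these problems, its expected number of evaluations of $g$ is at least $\exp(c\varepsilon^{-1/4})$. This remains true if the algorithm knows all data except $g$ and may evaluate $g$ along paths of its own choice.
\end{theorem}

\begin{proof}
Step 1. Construction. For $n\ge1$ choose a prime $p\in(4n,8n)$, and put
\[
\Delta=\frac1{4n},\qquad\ell=\frac{(\us^2-\ls^2)\Delta}p,\qquad\eta=\frac{\Delta\ell}p\ge\frac{\us^2-\ls^2}{1024\,n^4}.
\]
Take the largest $n$ for which the last expression is at least $24\varepsilon$. Then $n$ is of order $\varepsilon^{-1/4}$.

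Divide $[0,T]$ into $n$ rounds, each with two halves of length $\Delta$. At the middle of round $i$, the environment reveals $y_i$. These variables are independent and uniform on $\{1,\dots,p-1\}$. In the first half of each round set
\[
h=(0,1),\qquad b=0,\qquad f=0.
\]
In the second half of round $i$ set
\[
h=0,\qquad b=\big(y_i\min\{x_2^+,\us^2\}/p,\ 0\big),\qquad f=-\dist(x_2,\ell\mathbb Z).
\]
For $s\in\{0,1\}$ and a table of numbers $k_i^*(y_1,\dots,y_{i-1})$ modulo $p$, define
\[
\pi(y)=s+\sum_{i=1}^ny_ik_i^*(y_1,\dots,y_{i-1})\pmod p,
\]
\[
g(x)=\Big(\eta-\dist\big(x_1,\eta(\pi(y)+p\mathbb Z)\big)\Big)^+.
\]
All coefficients satisfy (H1). Removing the term $\nu\,dW$ changes the expected payoff in each scenario by at most
\[
\nu_0\bigg(\E|W^1_T|+2\int_0^T\E|W^2_t|dt\bigg)\le2\varepsilon.
\]
The algorithm thus computes the value for $\nu=0$ with error at most $3\varepsilon\le\eta/8$. We take $\nu=0$ from now on.

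Step 2. The value determines $s$. We have $0\le X^2\le\us^2$, so the truncation in $b$ is inactive. In a first half, the possible increments of $X^2$ fill an interval of length $p\ell$. The scenario can therefore bring $X^2$ to a point $\ell k_i$ with $k_i\equiv k_i^*\pmod p$. Then no running cost is paid and $X^1_T=\eta\sum_iy_ik_i$. Hence $v=\eta$ if $s=0$.

Let $s=1$, and take any scenario. Let $k_i$ be an integer nearest to $X^2/\ell$ at the middle of round $i$. It is determined before $y_i$ is revealed. Since $y_i/p\le1$,
\[
\Big|X^1_T-\eta\sum_iy_ik_i\Big|\le-\int_0^Tf(t,X_t)\,dt.
\]
Put $d_i=1+\sum_{j\le i}y_j(k_j^*-k_j)\pmod p$. As $g$ is $1$-Lipschitz, the total payoff is at most $\eta\mathbf 1_{\{d_n=0\}}$. If $d_{i-1}\ne0$, at most one value of $y_i$ gives $d_i=0$. Therefore $v\le\eta n/(p-1)\le\eta/4$.

Step 3. Few evaluations reveal nothing about $s$. We claim that, for each set $Z$ of fewer than $2^n$ paths $y$, there is a table $(k_i)$ with
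\begin{equation}\label{hide}
1+\sum_{i=1}^ny_ik_i(y_1,\dots,y_{i-1})\equiv0\pmod p\qquad\text{for all }y\in Z.
\end{equation}
We use induction on $n$ with $p$ fixed. For $n=0$ the set $Z$ is empty. For $n\ge1$, at most one value $a$ of $y_1$ occurs in $2^{n-1}$ or more paths of $Z$. If there is no such value, take $a=1$. Choose $k_1=-a^{-1}$, and let all later entries vanish when $y_1=a$. For each other value of $y_1$, apply the induction hypothesis to the remaining coordinates and multiply the resulting table by $1+y_1k_1$. This proves \eqref{hide}.

Now draw the table $(k_i^*)$ uniformly, and fix the internal randomness of the algorithm. We may answer each evaluation of $g$ by disclosing $\pi(y)$. Consider a complete record of fewer than $2^n$ evaluations. Adding the table from \eqref{hide} maps the tables consistent with this record for $s=0$ bijectively onto those consistent with it for $s=1$. So the record has the same probability in both cases.

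Step 4. Conclusion. Suppose that the expected number of evaluations is at most $2^{n-2}$ on every instance. By Markov's inequality and Step 3, the laws of the output for $s=0$ and $s=1$ are within $1/4$ in total variation. By Step 2 and Chebyshev's inequality, the output exceeds $5\eta/8$ with probability at least $8/9$ if $s=0$ and at most $1/9$ if $s=1$. This is a contradiction.
\end{proof}

\begin{remark}
The two theorems do not decide the degenerate case with $m=1$. Nor do they decide whether the cost is polynomial in $1/\varepsilon$ for fixed ellipticity constants outside the Cordes range when $m\ge2$.
\end{remark}

\section{Appendix}

Choose $\lambda>0$, depending only on $\kappa$ and $L$, such that $\kappa+L\sqrt{2\pi/\lambda}\le\rho$. Put
\[
\|F\|_*^2=\int_0^1t^{1/2}e^{\lambda t}\,\E|F(t,W_t)|^2dt.
\]

\begin{lemma}\label{gauss}
For $F\in\mathcal C$ we have $\|D^2U_F\|_*\le2\|F\|_*$ and $\|DU_F\|_*\le\sqrt{2\pi/\lambda}\,\|F\|_*$.
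\end{lemma}

\begin{proof}
By conditioning on $Y$, we may assume that $F$ is deterministic. Let $a_k(s)$ be the norm of the $k$th Hermite component of $F(s,\cdot)$ in $L^2(N(0,sI))$. The operator $P_{s-t}$ maps this component into the $k$th Hermite space of $N(0,tI)$ and multiplies its norm by $(t/s)^{k/2}$. The operator $D^2$ lowers the degree by two and multiplies the norm by $\sqrt{k(k-1)}/t$.

Put $\tilde a_k(s)=s^{3/4}e^{\lambda s/2}a_k(s)$. After multiplication by $t^{3/4}e^{\lambda t/2}$, the corresponding component of $D^2U_F(t,\cdot)$ has norm at most
\[
\sqrt{k(k-1)}\int_t^1(t/s)^{k/2-1/4}\,\tilde a_k(s)\,\frac{ds}s.
\]
For $k\ge2$, Young's inequality in $L^2(dt/t)$ bounds this operator by $\sqrt{k(k-1)}/(k/2-1/4)\le2$. Summing the squares over $k$ gives the first estimate.

For the second, use $|DP_u\varphi|^2\le u^{-1}P_u\varphi^2$ and Young's inequality with the kernel $u^{-1/2}e^{-\lambda u/2}$, whose integral is $\sqrt{2\pi/\lambda}$.
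\end{proof}

\begin{lemma}\label{occ}
Let $X$ be an It\^o process starting at $0$, with drift $\mu_t$ and covariance $I+M_t$, where $|\mu_t|\le L$ and $|M_t|\le\kappa$. Then, for deterministic $F\in\mathcal C$,
\[
\E\int_0^1|F(t,X_t)|\,dt\le\frac{\sqrt2}{1-\rho}\|F\|_*.
\]
\end{lemma}

\begin{proof}
It\^o's formula, justified by mollification in time, gives
\begin{equation}\label{ito}
\E\int_0^1F(t,X_t)dt=U_F(0,0)+\E\int_0^1\big(\mu_t\cdot DU_F+\tfrac12\langle M_t,D^2U_F\rangle\big)(t,X_t)\,dt.
\end{equation}
We may assume $F\ge0$. Let $\mathcal K$ be the best constant in the asserted inequality for the given $X$. The Cauchy--Schwarz inequality gives $U_F(0,0)\le\sqrt2\|F\|_*$. The function $L|DU_F|+\frac\kappa2|D^2U_F|$ belongs to $\mathcal C$, and its norm is at most $\rho\|F\|_*$ by Lemma \ref{gauss}. Thus $\mathcal K\le\sqrt2+\rho\mathcal K$. This proves the lemma when $\mathcal K<\infty$.

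In general, let $X^R$ follow $X$ until it leaves the ball of radius $R$, and then continue as an independent Brownian motion. For a further independent Brownian motion $W'$ and $\eta\in(0,1)$, put
\[
X'_t=W'_{t\wedge\eta}+X^R_{(t-\eta)^+}.
\]
This process also satisfies the hypotheses. For $t\le\eta$ its law is $N(0,tI)$. For $t>\eta$ its law is a mixture of laws $N(y,sI)$ with $|y|\le R$ and $\eta\le s\le t$. Its density relative to $N(0,tI)$ is then at most $\eta^{-m/2}e^{R|x|/\eta}$, which is square integrable uniformly in $t$. Hence $\mathcal K<\infty$ for $X'$. Letting $\eta\to0$ and $R\to\infty$ gives the result by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{picard}]
Step 1. The residual. By \eqref{Hw}, Jensen's inequality and Lemma \ref{gauss},
\[
\|F_{n+1}-F_n\|_*\le\rho^n\|F_1\|_*\le\rho^ne^{\lambda/2}K_1.
\]
Fix $\alpha$ and $\theta$, and continue $X$ after $T$ with the increments of $W$. Conditionally on the whole path of $Y$, the processes $W^0$ and $W$ are still Brownian motions. So Lemma \ref{occ} applies conditionally, and
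\begin{equation}\label{res}
\E\int_0^1|F_{n+1}-F_n|(t,X_t)\,dt\le C_{\kappa,L}K_1\rho^n,\qquad C_{\kappa,L}=\frac{\sqrt2e^{\lambda/2}}{1-\rho}.
\end{equation}

Step 2. An identity for the payoff. The quantity
\[
\mathcal V(\alpha,\theta)=\E\bigg[\int_0^Tf(t,X_t,\alpha_t)dt+\frac1\delta\int_T^{T+\delta}g(X_t)dt\bigg]
\]
differs from the original expected payoff by at most $K\sqrt{m\delta}$. Put
\[
\Xi^{a,\theta}(t,x)=f(t,x,a)+\langle e^{a,\theta}(t,x),\mathcal TF_n(t,x)\rangle-F_{n+1}(t,x).
\]
Apply \eqref{ito} to $F_n$ conditionally on $Y$, and average over $Y$. The variables $X_t,\alpha_t,\theta_t$ are determined by $(Y,W^0,W)$ up to time $t$. Given that history, $Y$ has the same law as given $\Y_t$. We may therefore replace the derivatives of $U_{F_n}$ by $\mathcal TF_n$. This yields
\begin{equation}\label{ident}
\mathcal V(\alpha,\theta)-v_n=\E\int_0^1(F_{n+1}-F_n)(t,X_t)dt+\E\int_0^T\Xi^{\alpha_t,\theta_t}(t,X_t)dt.
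\end{equation}

Step 3. Conclusion. Denote the last term of \eqref{ident} by $\mathcal R(\alpha,\theta)$. By \eqref{res}, it suffices to prove $\opt_\alpha\sup_\theta\mathcal R(\alpha,\theta)=0$.

The function $\Xi^{a,\theta}$ is affine in $\theta^2$, so $\opt_a\max_{\theta\in[\ls,\us]}\Xi^{a,\theta}=0$. It is also uniformly H\"older in $x$. Replacing $X_t$ by $X_{t_k}$ on each interval $[t_k,t_{k+1})$ of a partition therefore changes $\mathcal R$ by $o(1)$ as the mesh tends to zero, uniformly in $\alpha$ and $\theta$.

Let $\alpha^*_t$ be the first action that optimizes $\max_\theta\Xi^{a,\theta}(t,X_{t_k})$. This control is admissible. Against any admissible $\alpha$, we can refine its partition and construct, interval by interval, a scenario $\theta^*_t\in\{\ls,\us\}$ that maximizes $\Xi^{\alpha_t,\theta}(t,X_{t_k})$.

If $\opt=\sup$, then $\mathcal R\le0$ always, and $\mathcal R(\alpha^*,\theta^*)=o(1)$. If $\opt=\inf$, then $\mathcal R(\alpha^*,\theta)\le o(1)$ uniformly in $\theta$, and $\mathcal R(\alpha,\theta^*)\ge-o(1)$ for every $\alpha$. In both cases the optimum is zero.
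\end{proof}

\begin{thebibliography}{99}
\bibitem{BJK} C. Beck, A. Jentzen, T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations, arXiv:2009.13989.
\bibitem{Cordes} H. O. Cordes, \"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen, Math. Ann. 131 (1956).
\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011).
\bibitem{EHJK} W. E, M. Hutzenthaler, A. Jentzen, T. Kruse, Multilevel Picard iterations for solving smooth semilinear parabolic heat equations, Partial Differ. Equ. Appl. 2 (2021).
\bibitem{FTW} A. Fahim, N. Touzi, X. Warin, A probabilistic numerical method for fully nonlinear parabolic PDEs, Ann. Appl. Probab. 21 (2011).
\bibitem{F99} E. Fourni\'e, J.-M. Lasry, J. Lebuchoux, P.-L. Lions, N. Touzi, Applications of Malliavin calculus to Monte Carlo methods in finance, Finance Stoch. 3 (1999).
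\bibitem{GW} C. W. Gear, D. R. Wells, Multirate linear multistep methods, BIT 24 (1984).
\bibitem{Giles} M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008).
\bibitem{GC} D. A. Goldberg, Y. Chen, Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227.
\bibitem{GZZ} W. Guo, J. Zhang, J. Zhuo, A monotone scheme for high-dimensional fully nonlinear PDEs, Ann. Appl. Probab. 25 (2015).
\bibitem{HJ} M. Hu, S. Ji, Dynamic programming principle for stochastic recursive optimal control problem under $G$-framework, arXiv:1410.3538.
\bibitem{HJY} M. Hu, S. Ji, S. Yang, A stochastic recursive optimal control problem under the $G$-expectation framework, arXiv:1306.1312.
\bibitem{HJK} M. Hutzenthaler, A. Jentzen, T. Kruse, Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities, Found. Comput. Math. 22 (2022).
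\bibitem{JPR} E. R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, arXiv:1901.01193.
\bibitem{Jiang} L. Jiang, Discrete-time approximation for stochastic optimal control problems under the $G$-expectation framework, arXiv:2104.02268.
\bibitem{KMN} M. Kearns, Y. Mansour, A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Mach. Learn. 49 (2002).
\bibitem{Krylov} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, Electron. J. Probab. 4 (1999).
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39 (1992).
\bibitem{Peng92} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, SIAM J. Control Optim. 30 (1992).
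\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.
\bibitem{RLP} Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality, arXiv:2612.44687.
\bibitem{Shamir} A. Shamir, How to share a secret, Commun. ACM 22 (1979).
\bibitem{SN} A. Shapiro, A. Nemirovski, On complexity of stochastic programming problems, in Continuous Optimization, Springer, 2005.
\bibitem{SS} I. Smears, E. S\"uli, Discontinuous Galerkin finite element methods for time-dependent Hamilton--Jacobi--Bellman equations with Cordes coefficients, Numer. Math. 133 (2016).
\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, Multidimensional Diffusion Processes, Springer, 1979.
\bibitem{Warin} X. Warin, Monte Carlo for high-dimensional degenerated semi linear and full non linear PDEs, arXiv:1805.05078.
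\end{thebibliography}

\end{document}
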